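# Hypothesis Testing from Shuffled Data under Maximal Leakage: The Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary hypothesis testing from locally randomized records is considered, with the maximal leakage (ML) of the whole dataset limited to $\Lambda$ bits. The hypotheses have full support on a fixed finite alphabet, and all $n$ respondents use the same mechanism. If the randomized records are published in order, the type-II error decays at most exponentially in $\Lambda$. If they are shuffled, we show that the least type-II error is $\exp\{-(\frac{\pi}{2}\kappa+o(1))4^{\Lambda}\}$ as $\Lambda\to\infty$ and $n/4^{\Lambda}\to\infty$, for an explicit constant $\kappa$. The converse holds for every $n$ and every finite output alphabet. The limit is attained by a binary-output mechanism with no zero entries. A mechanism cannot attain it if a fixed share of its utility comes from outputs that rule out an input symbol. For $\Lambda=c\log n$ with $2c$ not an integer, the optimal error exponent is that of the best quantizer with $\lceil 2c\rceil$ levels.

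## I. Introduction

A dataset published for a statistical test should help an observer as little as possible in guessing anything else. Maximal leakage [2] measures this help: it is the logarithm of the largest factor by which the release raises the probability of guessing a function of the data. Liao, Sankar, Calmon and Tan [1] studied the privacy-utility trade-off (PUT) between ML and the type-II error exponent, with each respondent applying the same memoryless mechanism. They solved it for binary inputs and outputs, and approximated it for larger alphabets. Their mechanisms have outputs that rule out input symbols, which led them to question whether ML suits this problem.

In [1] the records are published in order, so a mechanism that leaks $l$ bits per record leaks $nl$ bits about the dataset. The test, however, makes no use of the order. We keep the local model and both metrics of [1], and determine how far the PUT improves when the order is discarded.

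Shuffling is a standard tool in differential privacy [3], [4]. Its effect on guessing attacks and on mutual information is studied in [5] and [6], and randomizers are optimized for shuffled estimation in [7], [8] under constraints on individual records. Closest to our work is the noisy permutation channel of Makur [9]. For a fixed strictly positive matrix $\mathbf W$ it carries $(\frac{\operatorname{rank}\mathbf W-1}{2}+o(1))\log n$ bits, with the converse due to Tang and Polyanskiy [10]. Similar logarithmic growth is known for Shtarkov sums [11], [12] and for the leakage of repeated observations [13]. It is therefore not new that shuffling makes leakage logarithmic in $n$. But asymptotics for a fixed channel do not determine the PUT, since the mechanism, its rank and its output alphabet may all depend on $n$ and on the budget.

We prove a lower bound on leakage that is uniform over all mechanisms, and match it with a construction. For budgets $\Lambda\to\infty$ with $4^\Lambda=o(n)$, the optimal total utility is $(\frac\pi2\kappa+o(1))4^\Lambda$, compared with $O(\Lambda)$ for ordered publication. In this regime the concern raised in [1] is reversed: outputs that rule out an input are strictly inefficient. We also find the error exponent for budgets $c\log n$ with $2c$ not an integer.

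**Notation:** Distributions are row vectors, and $\mathbf W_j$ is the $j$th column of $\mathbf W$. Leakage is in bits and $\log$ has base 2, while the relative entropy $D$ is in nats. The Hellinger distance is $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$, and $\Phi$ is the standard normal distribution function. The letter $C$ denotes absolute constants, whose values may change between occurrences.

## II. Problem Formulation

The entries of $X^n$ are i.i.d. on $\mathcal X=\{1,\dots,M\}$, with law $\mathbf p_1$ under $H_1$ and $\mathbf p_2$ under $H_2$. Throughout, $\mathbf p_1\ne\mathbf p_2$, and their smallest entry $p_{\min}$ is positive. A *mechanism* $\mathbf W$ is a row-stochastic matrix with $M$ rows and finitely many columns; all-zero columns are deleted. It is applied independently to each entry to produce $Y^n$.

The entries of $Y^n$ are then published in uniformly random order, which is equivalent to publishing their histogram $T$. By [2, Thm. 1], the ML from $X^n$ to $T$ is $\log S_n(\mathbf W)$, where

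$$S_n(\mathbf W)=\sum_t\max_{x^n}\Pr\{T=t\mid X^n=x^n\}\ge1. \tag{1}$$

### A. Privacy-Utility Trade-off

The histogram is sufficient for the test, so the relative entropy between its two laws is $nD(\mathbf p_1\mathbf W\|\mathbf p_2\mathbf W)$. The PUT is

$$U(n,\Lambda)=\sup\big\{nD(\mathbf p_1\mathbf W\|\mathbf p_2\mathbf W):\ S_n(\mathbf W)\le2^\Lambda\big\}. \tag{2}$$

Let $\beta(n,\Lambda)$ be the infimum of the type-II error over mechanisms feasible in (2) and tests with type-I error at most a fixed $\epsilon\in(0,1)$. The first lemma justifies the utility measure and gives the baseline for comparison.

**Lemma 1.**

1. *We have $-\ln\beta(n,\Lambda)=U(n,\Lambda)+O\big(1+\sqrt{U(n,\Lambda)}\big)$, with a constant depending only on $\mathbf p_1,\mathbf p_2,\epsilon$.*
2. *If the ordered sequence $Y^n$ has ML at most $\Lambda$ from $X^n$, then $nD(\mathbf p_1\mathbf W\|\mathbf p_2\mathbf W)\le\Lambda\, D(\mathbf p_1\|\mathbf p_2)$.*

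The proof is in Appendix A.

## III. Trade-off in the High Privacy Regime

### A. The Value of One Output Symbol

Let $\phi(x,y)=x\ln(x/y)-x+y$, with $\phi(0,0)=0$. For a nonnegative column $\mathbf w$, put $F(\mathbf w)=\phi(\mathbf p_1\mathbf w,\mathbf p_2\mathbf w)$. The function $F$ is nonnegative, continuous, convex and positively homogeneous, and

$$D(\mathbf p_1\mathbf W\|\mathbf p_2\mathbf W)=\sum_jF(\mathbf W_j). \tag{3}$$

For $a,b\in(0,1)$ and $\theta\in[0,1]$, define

$$J(a,b,\theta)=\int_b^a\frac{a-t}{t(1-t)+(t-\theta)^2}\,dt .$$

With $\mathcal A$ ranging over the nonempty proper subsets of $\mathcal X$, set

$$\kappa=\max_{\mathcal A,\theta}J\big(\mathbf p_1(\mathcal A),\mathbf p_2(\mathcal A),\theta\big),\qquad \kappa_0=\max_{\mathcal A}J\big(\mathbf p_1(\mathcal A),\mathbf p_2(\mathcal A),0\big). \tag{4}$$

Let $D_k$ be the largest value of (3) over deterministic mechanisms with at most $k$ outputs.

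**Lemma 2.**

1. *If $\mathbf w\ge0$ has largest entry $u$ and smallest entry $v$, then $F(\mathbf w)\le\kappa(\sqrt u-\sqrt v)^2$. If $v=0$, then $F(\mathbf w)\le\kappa_0u$.*
2. *Every pair $(\mathcal A,\theta)$ attaining $\kappa$ has $\theta$ strictly between $\mathbf p_1(\mathcal A)$ and $\mathbf p_2(\mathcal A)$. Moreover, $D_2/2\le\kappa_0<\kappa\le D_2$.*
3. *Some set attaining $\kappa$ is obtained by thresholding the likelihood ratio.*

The proof is in Appendix B. It uses the reduction to two-valued columns familiar from local differential privacy [14]. Part 1 is related to the Hellinger bounds on contraction coefficients in [15]. By part 3, computing $\kappa$ takes $O(M)$ scalar maximizations.

### B. The Optimal Utility

**Theorem 1.** *Let $\kappa$ be as in (4).*

1. *For all $n\ge1$ and $\Lambda\ge1$,*
$$U(n,\Lambda)\le\frac\pi2\,\kappa\,4^\Lambda\Big(1+C\sqrt{M\Lambda2^{-\Lambda}}\Big)^2. \tag{5}$$
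2. *If $\Lambda\ge2$ and $\eta=(4^\Lambda/n)^{1/3}<1/6$, then some feasible mechanism with two outputs has utility at least*
$$\frac\pi2\,\kappa\,(2^\Lambda-3)^2(1-6\eta). \tag{6}$$
*Its entries are positive, and entries in the same column differ by a factor of at most $p_{\min}^{-2}$.*

*Consequently, for fixed hypotheses, if $\Lambda\to\infty$ and $n/4^\Lambda\to\infty$, then*

$$-\ln\beta(n,\Lambda)\sim U(n,\Lambda)\sim\frac\pi2\,\kappa\,4^\Lambda .$$

The proof is in Appendix E; we outline it here. In the construction, a respondent raises a flag with probability $\gamma(1-\theta)^2$ if the record lies in $\mathcal A$, and with probability $\gamma\theta^2$ otherwise, where $\gamma$ is small. Only the number of flags is published. Its leakage is controlled by the following lemma, proved in Appendix C.

**Lemma 3.** *Let $0\le v<u<1$, and let $P_k$ be the convolution of $\mathrm{Bin}(k,u)$ and $\mathrm{Bin}(n-k,v)$. Then*

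$$\sum_t\max_{0\le k\le n}P_k(t)\le2+\frac1{2(1-u)}+\sqrt{\frac{2n}{\pi(1-u)}}\,\big(\sqrt u-\sqrt v\big).$$

For the converse, let $u_j$ and $v_j$ be the largest and smallest entries of $\mathbf W_j$, and put

$$\Delta(\mathbf W)^2=\sum_j\big(\sqrt{u_j}-\sqrt{v_j}\big)^2 .$$

By Lemma 2, the utility is at most $\kappa n\Delta(\mathbf W)^2$. The main step is to bound $\Delta$ by the leakage.

**Lemma 4.** *For every $n$ and every mechanism $\mathbf W$, with $S=S_n(\mathbf W)$,*

$$\sqrt n\,\Delta(\mathbf W)\le\sqrt{\pi/2}\;S+C\sqrt{MS\ln(3S)} .$$

The proof, in Appendix D, combines two bounds. The first limits the Hellinger distance between any two rows and supplies the constant $\sqrt{\pi/2}$. The second limits the area of a triangle of rows, and so forces a competitive mechanism to have all its rows close to one segment.

The relative errors in (5) and (6) do not depend on $\mathbf p_1,\mathbf p_2$. Theorem 1 therefore also covers close hypotheses and fixed error probabilities.

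**Corollary 1.** *Fix $M$ and $\epsilon_1,\epsilon_2>0$ with $\epsilon_1+\epsilon_2<1$. Let $\zeta=\Phi^{-1}(1-\epsilon_1)+\Phi^{-1}(1-\epsilon_2)$. Let $\Lambda^*$ be the infimum of $\log S_n(\mathbf W)$ over all $n$ and $\mathbf W$ that admit a test with errors at most $\epsilon_1$ and $\epsilon_2$. As $\max_i|\ln(p_{1i}/p_{2i})|\to0$,*

$$\Lambda^*=\frac12\log\frac{\zeta^2}{\pi\kappa}+o(1).$$

The proof is in Appendix F. As an illustration, take Bernoulli parameters $0.51$ and $0.50$ and both errors equal to $0.05$. The leading term is about 7 bits for the whole dataset. By Lemma 1, ordered publication needs at least 27,000 bits to reach the same utility $\zeta^2/2$.

### C. The Cost of Revealing Input Symbols

Call output $j$ *revealing* if $v_j=0$, so that observing it rules out some input. For a mechanism with positive utility, let $s(\mathbf W)$ be the fraction of the sum (3) contributed by revealing outputs.

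**Theorem 2.** *If $\Lambda\ge1$ and $\mathbf W$ is feasible in (2) with positive utility, then its utility is at most the right side of (5) divided by*

$$1+s(\mathbf W)\Big(\frac\kappa{\kappa_0}-1\Big).$$

*Hence, for fixed hypotheses and $\Lambda\to\infty$, every sequence of feasible mechanisms with utility $(\frac\pi2\kappa-o(1))4^\Lambda$ has $s(\mathbf W)\to0$.*

The proof is in Appendix E.

**Remark 1.** The high privacy mechanism of [1, Thm. 3] has $s(\mathbf W)=1$. After shuffling, it attains asymptotically at most the fraction $\kappa_0/\kappa<1$ of the optimum. For Bernoulli parameters tending to $1/2$, this fraction tends to $1/2$. The mechanism of Theorem 1, on the other hand, is $2\ln(1/p_{\min})$-locally differentially private, although no such constraint was imposed.

## IV. Trade-off in the High Utility Regime

By (5), a positive error exponent requires at least $\frac12\log n-O(1)$ bits of leakage. On the scale of $\log n$, the exponent rises in steps.

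**Theorem 3.** *Fix the hypotheses and $c>0$ with $2c$ not an integer. Then*

$$\lim_{n\to\infty}\frac{U(n,c\log n)}n=\lim_{n\to\infty}\frac{-\ln\beta(n,c\log n)}n=D_{\lceil2c\rceil}.$$

The proof is in Appendix G. Achievability uses a $k$-level quantizer followed by a little noise, which leaks $\frac{k-1}2\log n+O(1)$ bits, in line with the capacity results of [9], [10]. The converse shows that every feasible mechanism, however it depends on $n$, is close to one of rank at most $\lceil2c\rceil$.

Thus each additional $\frac12\log n$ bits buys one quantization level. The unconstrained exponent $D(\mathbf p_1\|\mathbf p_2)$ is reached once $c>(M-1)/2$.

## V. Concluding Remarks

Discarding the order of the records changes the total utility from at most linear to exponential in the ML budget, and Theorem 1 gives the exact constant. In the regime of that theorem, optimality also requires revealing outputs to contribute a vanishing share of the utility. The behavior observed in [1] is therefore not caused by the ML metric alone.

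The gain needs a party trusted to shuffle. The converse is specific to local mechanisms, since a curator who sees the raw data could announce the decision and leak at most one bit. We have not treated mechanisms that differ between respondents, nor determined the exact exponent inside the transition windows $\Lambda=\frac k2\log n+O(1)$.

## Appendix

### A. Proof of Lemma 1

Let $B=\max_i|\ln(p_{1i}/p_{2i})|$ and $z(j)=\ln(\mathbf p_1\mathbf W_j/\mathbf p_2\mathbf W_j)$, so that $|z|\le B$. Write $D$ for (3) and $\mathbb E_1$ for expectation under $H_1$. Since $D=\mathbb E_1[z-1+e^{-z}]$, Taylor's theorem gives

$$2e^{-B}D\le\mathbb E_1[z^2]\le2e^BD. \tag{7}$$

So under $H_1$, the sum $Z=\sum_{i=1}^nz(Y_i)$ has mean $nD$ and variance at most $2e^BnD$.

The test that accepts $H_1$ when $Z\ge\lambda$ has type-II error at most $e^{-\lambda}$. Conversely, every test with type-I error at most $\epsilon$ has type-II error at least $e^{-\lambda}(1-\epsilon-\Pr_1\{Z>\lambda\})$. Apply Chebyshev's inequality with $\lambda=nD\mp K\sqrt{nD}$, for a large constant $K=K(B,\epsilon)$. The least type-II error for $\mathbf W$ is then $\exp\{-nD+O(1+\sqrt{nD})\}$, uniformly in $n$ and $\mathbf W$. Optimizing over $\mathbf W$ proves part 1.

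For part 2, the ML of $Y^n$ is $nl$, where $l=\log\sum_ju_j$. It suffices to show that $D\le l\,D(\mathbf p_1\|\mathbf p_2)$. For $l\ge1$ this follows from data processing. For $l<1$, any two rows of $\mathbf W$ are within total variation distance $2^l-1\le l$. The ratio $D/D(\mathbf p_1\|\mathbf p_2)$ is at most the largest total variation distance between two rows [16], which proves the claim. ∎

### B. Proof of Lemma 2

Any $u,v\ge0$, not both zero, can be written as $u=\gamma(1-\theta)^2$ and $v=\gamma\theta^2$, with $\gamma=(\sqrt u+\sqrt v)^2$ and $\theta\in[0,1]$. Then

$$\mu(t):=tu+(1-t)v=\gamma\big(t(1-t)+(t-\theta)^2\big).$$

Substitute $s=\mu(t)$ in $\phi(x,y)=\int_y^x\frac{x-s}s\,ds$, and use $(u-v)^2=\gamma(\sqrt u-\sqrt v)^2$. This gives

$$\phi\big(\mu(a),\mu(b)\big)=(\sqrt u-\sqrt v)^2J(a,b,\theta). \tag{8}$$

*Part 1.* The convex function $F$ attains its maximum over the cube $[v,u]^M$ at a vertex. It vanishes at the two constant vertices. Any other vertex equals $u$ on a nonempty proper set $\mathcal A$ and $v$ elsewhere. Its value is (8) with $a=\mathbf p_1(\mathcal A)$ and $b=\mathbf p_2(\mathcal A)$. If $v=0$, then $\theta=0$.

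*Part 2.* Since $\mathbf p_1\ne\mathbf p_2$, we have $\kappa>0$, so a maximizer has $a\ne b$. The derivative

$$\frac{\partial J}{\partial\theta}=\int_{\min(a,b)}^{\max(a,b)}\frac{2|a-t|(t-\theta)}{(t(1-t)+(t-\theta)^2)^2}\,dt$$

is positive for $\theta\le\min(a,b)$ and negative for $\theta\ge\max(a,b)$. This locates $\theta$ and shows that $\kappa_0<\kappa$. Also, $J(a,b,0)=\phi(a,b)$ and

$$J(a,b,\theta)\le\int_b^a\frac{a-t}{t(1-t)}\,dt=\phi(a,b)+\phi(1-a,1-b).$$

The right side is the binary relative entropy. Its maximum over $\mathcal A$ is $D_2$, and it is at most $2\kappa_0$.

*Part 3.* Fix an optimal $\theta\in(0,1)$. Then $J$ extends to a convex function of $(a,b)\in[0,1]^2$ that vanishes when $a=b$. For $\theta\ne\frac12$ this follows from (8), and for $\theta=\frac12$ we have $J=2(a-b)^2$. So the maximum is attained at a vertex of the convex hull of all points $(\mathbf p_1(\mathcal A),\mathbf p_2(\mathcal A))$, $\mathcal A\subseteq\mathcal X$. Each vertex uniquely maximizes some linear function, and hence comes from a set of the form $\{i:c_1p_{1i}+c_2p_{2i}>0\}$. ∎

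### C. Proof of Lemma 3

For $0\le k\le n-1$, let $Q_k$ be the convolution of $\mathrm{Bin}(k,u)$ and $\mathrm{Bin}(n-1-k,v)$. Then

$$P_{k+1}(t)-P_k(t)=(u-v)\big(Q_k(t-1)-Q_k(t)\big).$$

A convolution of Bernoulli laws is log-concave, hence unimodal. So the positive parts of $Q_k(t-1)-Q_k(t)$ sum to $\max_tQ_k(t)$. Since $\max_kP_k\le P_0+\sum_k(P_{k+1}-P_k)_+$, we obtain

$$\sum_t\max_kP_k(t)\le1+(u-v)\sum_{k=0}^{n-1}\max_tQ_k(t). \tag{9}$$

We bound the maximum by a standard Fourier estimate (cf. [17]). Let $\sigma_k^2$ be the variance of $Q_k$. Because $|1-p+pe^{\mathrm i\omega}|^2=1-4p(1-p)\sin^2(\omega/2)$, the characteristic function of $Q_k$ has modulus at most $\exp(-2\sigma_k^2\sin^2(\omega/2))$. Fourier inversion and the substitution $x=\sin(\omega/2)$ give $\max_tQ_k(t)\le g(\sigma_k^2)$, where

$$g(s)=\frac2\pi\int_0^1\frac{e^{-2sx^2}}{\sqrt{1-x^2}}\,dx .$$

The function $g$ is decreasing and $g(0)=1$. From $(1-x^2)^{-1/2}\le1+x^2(1-x^2)^{-1/2}$,

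$$g(s)\le\frac1{\sqrt{2\pi s}}+g_1(s),\qquad g_1(s)=\frac2\pi\int_0^1\frac{x^2e^{-2sx^2}}{\sqrt{1-x^2}}\,dx .$$

Integrating over $s$ first shows that $\int_0^\infty g_1(s)\,ds=\frac12$.

Finally, $\sigma_k^2\ge(1-u)\big((n-1)v+k(u-v)\big)$. Bound the term $k=0$ by 1 and the remaining terms by an integral. The right side of (9) is then at most

$$2+\int_{(n-1)v}^{(n-1)u}g\big((1-u)s\big)\,ds\le2+\sqrt{\frac{2n}{\pi(1-u)}}\big(\sqrt u-\sqrt v\big)+\frac1{2(1-u)} .\qquad∎$$

### D. Proof of Lemma 4

Let $\mathcal K$ be the convex hull of the rows of $\mathbf W$. For $P\in\mathcal K$, the law of the histogram of $n$ i.i.d. draws from $P$ is a mixture of the conditional laws in (1). Also, $P^n(y^n)$ depends only on the histogram of $y^n$. So $S$ dominates the Shtarkov sum of $\mathcal K$:

$$S\ge\sum_{y^n}\max_{P\in\mathcal K}P^n(y^n). \tag{10}$$

The next lemma is a uniform, one-sided form of the classical Fisher-information asymptotics for such sums [12].

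**Lemma 5.** *Any two rows $P,Q$ of $\mathbf W$ satisfy $\sqrt n\,H(P,Q)\le\sqrt{\pi/2}\,S+C\ln(3S)$.*

*Proof.* Let $R=\sqrt n\,H(P,Q)$. We may assume $R\ge2$. Ignore outputs at which both rows vanish, and put $P_t=(1-t)P+tQ$.

For each $y^n$, the function $f(t)=P_t^n(y^n)$ is a product of affine functions that are positive on $(0,1)$. It is therefore log-concave, hence unimodal, and

$$2\max_tf(t)=f(0)+f(1)+\int_0^1|f'(t)|\,dt .$$

Summing over $y^n$ and using (10),

$$S\ge1+\frac12\int_0^1\mathbb E\Big|\sum_{i=1}^n\xi_t(Y_i)\Big|\,dt, \tag{11}$$

where the $Y_i$ are i.i.d. with law $P_t$ and $\xi_t=(Q-P)/P_t$. The variable $\xi_t(Y_i)$ has mean zero and variance $I(t)=\sum_j(Q(j)-P(j))^2/P_t(j)$. Its absolute value is at most $1/(t(1-t))$.

We use the mean central limit theorem [18, Thm. 1.1]. For centered i.i.d. variables $\xi_i$ of variance $\sigma^2>0$, it bounds the Wasserstein-1 distance between $\sum_i\xi_i/(\sigma\sqrt n)$ and a standard normal variable by $\mathbb E|\xi_1|^3/(\sigma^3\sqrt n)$. The absolute value is 1-Lipschitz, so

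$$\mathbb E\Big|\sum_{i=1}^n\xi_t(Y_i)\Big|\ge\sqrt{\frac{2nI(t)}\pi}-\frac1{t(1-t)}. \tag{12}$$

The curve $t\mapsto\sqrt{P_t}$ has speed $\frac12\sqrt{I(t)}$, so $\int_0^1\sqrt{I(t)}\,dt\ge2H(P,Q)$. By Cauchy–Schwarz, $(\sqrt P+\sqrt Q)^2\le P_t/(t(1-t))$ entrywise, whence $I(t)\le H(P,Q)^2/(t(1-t))$. Since $\int_0^\delta(t(1-t))^{-1/2}dt\le\pi\sqrt\delta$, for $0<\delta<\frac12$ we have

$$\int_\delta^{1-\delta}\sqrt{I(t)}\,dt\ge2H(P,Q)\big(1-\pi\sqrt\delta\big).$$

Restrict the integral in (11) to $[\delta,1-\delta]$, insert (12), and take $\delta=R^{-2}$:

$$S\ge1+\sqrt{2/\pi}\,R\big(1-\pi\sqrt\delta\big)-\ln\frac1\delta\ge\sqrt{2/\pi}\,R-2\ln R-2 .$$

As $S\ge1$, this gives $R\le CS$. Substituting that bound into $\ln R$ completes the proof. ∎

Now give the space of rows the Euclidean norm $\|\mathbf z\|_*^2=\sum_jz_j^2/(4u_j)$. Choose two rows $P^{(0)},P^{(1)}$ at the largest distance, and call this distance $h_1$. For $k\ge2$, let $P^{(k)}$ be a row farthest from the affine hull of $P^{(0)},\dots,P^{(k-1)}$, and let $h_k$ be its distance from that hull. Then $h_1\ge h_2\ge\cdots$.

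**Lemma 6.** *For every $k\ge1$,*

$$h_1h_2\cdots h_k\le2\,k!\,S\Big(\frac{8\ln(3S)}n\Big)^{k/2}.$$

*Proof.* Assume $h_k>0$. Put $\rho=\sqrt{2\ln(3S)/n}$ and $m=\lceil2S\rceil\le3S$. Suppose that $\mathcal K$ contains $m$ points at pairwise $\|\cdot\|_*$-distance at least $\rho$.

For $P,Q\in\mathcal K$ we have $\sqrt{P(j)}+\sqrt{Q(j)}\le2\sqrt{u_j}$, and so $H(P,Q)\ge\|P-Q\|_*$. Any two of the $m$ points therefore satisfy

$$\sum_{y^n}\sqrt{P^n(y^n)Q^n(y^n)}=\Big(1-\frac{H(P,Q)^2}2\Big)^n\le e^{-n\rho^2/2}\le\frac1m .$$

Nonnegative numbers satisfy $\max_ia_i\ge\sum_ia_i-\sum_{i<i'}\sqrt{a_ia_{i'}}$. Thus (10) gives $S\ge m-(m-1)/2>S$, a contradiction.

It follows that a maximal $\rho$-separated subset of the simplex with vertices $P^{(0)},\dots,P^{(k)}$ has fewer than $2S$ points. The $k$-dimensional balls of radius $\rho$ about these points cover the simplex, and each has volume at most $(2\rho)^k$. The simplex has volume $h_1\cdots h_k/k!$, and the claim follows. ∎

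*Proof of Lemma 4.* Assume $h_1>0$, since otherwise $\Delta(\mathbf W)=0$. Write $P=P^{(0)}$ and $Q=P^{(1)}$. Let $\mathbf V$ be obtained by projecting each row of $\mathbf W$ orthogonally onto the line through $P$ and $Q$. Every projection lies between $P$ and $Q$, because no two rows are farther apart than these. With $r_j=\max_i|W_{ij}-V_{ij}|$,

$$\sum_j\frac{r_j^2}{u_j}\le4Mh_2^2. \tag{13}$$

Each $V_{ij}$ lies between $P(j)$ and $Q(j)$, so

$$u_j-\max\{P(j),Q(j)\}\le r_j,\qquad\min\{P(j),Q(j)\}-v_j\le r_j. \tag{14}$$

In particular $u_j-v_j\le|P(j)-Q(j)|+2r_j$, and therefore

$$\Big(\sum_j\frac{(u_j-v_j)^2}{u_j}\Big)^{1/2}\le2h_1+4\sqrt M\,h_2\le6\sqrt M\,h_1. \tag{15}$$

For $v_j\le x<y\le u_j$,

$$(\sqrt y-\sqrt x)^2=(y-x)\frac{\sqrt y-\sqrt x}{\sqrt y+\sqrt x}\le(y-x)\frac{\sqrt{u_j}-\sqrt{v_j}}{\sqrt{u_j}+\sqrt{v_j}}\le(y-x)\frac{u_j-v_j}{u_j}.$$

Applying this to the two gaps in (14) yields

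$$\sqrt{u_j}-\sqrt{v_j}\le\big|\sqrt{P(j)}-\sqrt{Q(j)}\big|+2\sqrt{r_j(u_j-v_j)/u_j}.$$

By Cauchy–Schwarz, (13) and (15), we have $\sum_jr_j(u_j-v_j)/u_j\le12Mh_1h_2$. The triangle inequality in $\ell_2$ now gives

$$\Delta(\mathbf W)\le H(P,Q)+2\sqrt{12Mh_1h_2}.$$

Lemma 5 bounds the first term. Lemma 6 with $k=2$ gives $nh_1h_2\le32S\ln(3S)$, which bounds the second. Since $\ln(3S)\le C\sqrt{S\ln(3S)}$, the lemma follows. ∎

### E. Proofs of Theorems 1 and 2

*Converse.* Let $\mathbf W$ be feasible with $D=D(\mathbf p_1\mathbf W\|\mathbf p_2\mathbf W)>0$, and write $s=s(\mathbf W)$. Applying part 1 of Lemma 2 to each column gives

$$\Delta(\mathbf W)^2\ge\frac{sD}{\kappa_0}+\frac{(1-s)D}\kappa=\frac D\kappa\Big(1+s\Big(\frac\kappa{\kappa_0}-1\Big)\Big).$$

The bound of Lemma 4 is increasing in $S$, and $\ln(3\cdot2^\Lambda)\le C\Lambda$ for $\Lambda\ge1$. Hence

$$n\Delta(\mathbf W)^2\le\frac\pi2\,4^\Lambda\Big(1+C\sqrt{M\Lambda2^{-\Lambda}}\Big)^2 .$$

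Since $\kappa>\kappa_0$, these two inequalities prove both (5) and Theorem 2.

*Achievability.* Let $(\mathcal A,\theta^*)$ attain $\kappa$, and put $a=\mathbf p_1(\mathcal A)$ and $b=\mathbf p_2(\mathcal A)$. Take $\theta=\theta^*$ if $|1-2\theta^*|\ge\eta$, and $\theta=(1-\eta)/2$ otherwise.

The denominator in $J$ equals $t(1-\theta)^2+(1-t)\theta^2$. In the second case, it lies between $(1-\eta)^2/4$ and $(1+\eta)^2/4$ for both $\theta$ and $\theta^*$. So in either case

$$|1-2\theta|\ge\eta,\qquad J(a,b,\theta)\ge\Big(\frac{1-\eta}{1+\eta}\Big)^2\kappa\ge(1-4\eta)\kappa .$$

Define

$$d^2=\frac{\pi(1-2\eta)(2^\Lambda-3)^2}{2n},\qquad\gamma=\frac{d^2}{(1-2\theta)^2},\qquad u=\gamma(1-\theta)^2,\qquad v=\gamma\theta^2 .$$

Then $|\sqrt u-\sqrt v|=d$ and $\max\{u,v\}\le\gamma\le\pi\eta/2\le2\eta<\frac13$. Let row $i$ of $\mathbf W$ be $(u,1-u)$ for $i\in\mathcal A$, and $(v,1-v)$ otherwise. Lemma 3, with $u$ and $v$ interchanged if necessary, gives

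$$S_n(\mathbf W)\le3+\sqrt{\frac{2n}{\pi(1-2\eta)}}\;d=2^\Lambda .$$

By (8), the first column alone contributes utility $nd^2J(a,b,\theta)$, which is at least (6).

By Lemma 2, $\theta$ lies in $[p_{\min},1-p_{\min}]$ or in $[\frac5{12},\frac12]$. The entries of the first column are therefore positive, with ratios at most $\max\{p_{\min}^{-2},2\}=p_{\min}^{-2}$. Ratios in the second column are at most $3/2$. The last assertion of Theorem 1 follows from (5), (6) and Lemma 1. ∎

### F. Proof of Corollary 1

We use the notation of Appendix A. Consider any sequence of hypotheses, sample sizes and mechanisms with $B\to0$ and $nD\to U_0\in[0,\infty)$. By (7), $n\mathbb E_1[z^2]\to2U_0$. Also $nD^2\le B\,nD\to0$.

If $U_0>0$, Lindeberg's theorem applies because $|z|\le B\to0$, and $Z$ converges in law to $N(U_0,2U_0)$ under $H_1$. The ratio $\mathbb E_2[z^2]/\mathbb E_1[z^2]$ lies in $[e^{-B},e^B]$. So (7) with the hypotheses interchanged gives the limit $N(-U_0,2U_0)$ under $H_2$. By the Neyman–Pearson lemma, the least type-II error at level $\epsilon_1$ tends to

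$$\Phi\big(\Phi^{-1}(1-\epsilon_1)-\sqrt{2U_0}\big).$$

For $U_0=0$ the same formula follows from Pinsker's inequality. The limit exceeds $\epsilon_2$ if $U_0<\zeta^2/2$, and is below $\epsilon_2$ if $U_0>\zeta^2/2$.

Passing to subsequences, any sequence that meets both error requirements has $\liminf nD\ge\zeta^2/2$. By Lemmas 2 and 4,

$$nD\le\kappa\Big(\sqrt{\pi/2}\,S+C\sqrt{MS\ln(3S)}\Big)^2 .$$

Since $\kappa\le D_2\le B\to0$, this forces $S\to\infty$, and then $S\ge(1-o(1))\zeta/\sqrt{\pi\kappa}$.

Conversely, fix $\delta>0$, and take $2^\Lambda=(1+\delta)\zeta/\sqrt{\pi\kappa}$ and $n=\lceil8^\Lambda\rceil$. By (5) and (6), the mechanism of Theorem 1 has $nD\to(1+\delta)^2\zeta^2/2$. It therefore eventually meets both requirements. Let $\delta\to0$. ∎

### G. Proof of Theorem 3

Let $k=\lceil2c\rceil$, so that $(k-1)/2<c<k/2$. By Lemma 1, it suffices to find the first limit.

*Achievability.* The case $k=1$ is trivial, since $D_1=0$. Otherwise, let $\mathcal A_1,\dots,\mathcal A_k$ be a partition attaining $D_k$, with empty cells allowed, and fix $u\in(0,1)$. For $j<k$, map a symbol of $\mathcal A_j$ to output $j$ with probability $u$, and to output $k$ otherwise. Map $\mathcal A_k$ to output $k$.

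The histogram is determined by its first $k-1$ counts. Given $x^n$, these are independent with laws $\mathrm{Bin}(n_j,u)$, where $0\le n_j\le n$. Maximizing over each $n_j$ separately and using Lemma 3 with $v=0$ gives $S_n(\mathbf W)=O(n^{(k-1)/2})$. So the mechanism is feasible for large $n$. Its relative entropy tends to $D_k$ as $u\to1$.

*Converse.* We first show that a mechanism $\mathbf W'$ of rank at most $k$ has relative entropy at most $D_k$, by a vertex argument like the one in [14]. The polytope $\{\lambda\ge0:\sum_j\lambda_j\mathbf W'_j=\mathbf 1\}$ contains the all-ones vector. The linear function $\sum_j\lambda_jF(\mathbf W'_j)$ is maximized at one of its vertices, which has at most $k$ nonzero coordinates. By homogeneity, the columns $\lambda_j\mathbf W'_j$ then form a mechanism with at most $k$ outputs and no smaller relative entropy. By convexity, some deterministic mechanism with at most $k$ outputs does at least as well.

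Now let $\mathbf W$ be any mechanism with $S_n(\mathbf W)\le n^c$. Lemma 6 gives

$$h_k^k\le2\,k!\,n^{c-k/2}\big(8\ln(3n^c)\big)^{k/2},$$

so $h_k\to0$ uniformly over such $\mathbf W$. Project the rows onto the affine hull of $P^{(0)},\dots,P^{(k-1)}$ to obtain a matrix $\mathbf V$, whose rows sum to 1. Put $r_j=\max_i|W_{ij}-V_{ij}|$. As in (13), $\sum_jr_j^2/u_j\le4Mh_k^2$. Since $\sum_ju_j\le M$, Cauchy–Schwarz gives

$$\tau:=\sum_jr_j\le2Mh_k .$$

Set $V'_{ij}=V_{ij}+r_j$. Then $W_{ij}\le V'_{ij}\le W_{ij}+2r_j$. The rows of $\mathbf V'$ sum to $1+\tau$ and lie in an affine space of dimension at most $k-1$. Hence $\mathbf V'/(1+\tau)$ is a mechanism of rank at most $k$.

At a nonzero $\mathbf w\ge0$, the gradient of $F$ is $\mathbf p_1\ln\ell+\mathbf p_2(1-\ell)$, where $\ell=\mathbf p_1\mathbf w/\mathbf p_2\mathbf w\in[e^{-B},e^B]$. So $F$ is Lipschitz in the maximum norm on the nonnegative orthant, with constant $K=B+e^B$. Therefore

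$$D(\mathbf p_1\mathbf W\|\mathbf p_2\mathbf W)\le\sum_jF(\mathbf V'_j)+2K\tau\le(1+\tau)D_k+2K\tau .$$

The right side tends to $D_k$ uniformly over feasible $\mathbf W$. ∎
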